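# Counting the intervals in the truncation set for spikes estimated from calcium imaging data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spike estimated from calcium imaging data by $\ell_0$-penalized least squares can be tested with a selective $p$-value, which is a tail probability of a normal distribution truncated to a union of intervals. The existing algorithm lists these intervals in time quadratic in the window size $h$, provided that certain piecewise quadratic functions have a bounded number of pieces. We ask how many intervals there can be. Whenever calcium takes more than two timesteps to halve, the worst-case number for a trace of length $2h$ is $h^{\Theta(\log h)}$. Hence no algorithm lists the intervals in polynomial time, although the spikes themselves can be estimated in quadratic time. The cause is the constraint that the fitted calcium be nonnegative, which allows a fluorescence trace to encode any parametric shortest path problem. The number of intervals is polynomial if this constraint is removed, or if the decay is sufficiently fast. Under Gaussian noise, its expectation has a bound that depends on neither the window size nor the length of the trace.

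*Keywords:* Calcium imaging; Changepoint detection; Parametric shortest paths; Selective inference; Smoothed analysis.

## 1. Introduction

Calcium imaging records the activity of a neuron indirectly, through a fluorescence trace that rises at each spike and then decays. A standard model for the trace is
$$
Y_t=c_t+\epsilon_t,\qquad \epsilon_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2),\qquad c_t=\gamma c_{t-1}+z_t, \tag{1}
$$
where $\gamma\in(0,1)$ is known and $z_t$ vanishes except at spikes. For a tuning parameter $\lambda>0$, spikes can be estimated by solving
$$
\underset{c_1,\ldots,c_T\ge0}{\text{minimize}}\ \Big\{\frac12\sum_{t=1}^T(y_t-c_t)^2+\lambda\sum_{t=2}^T1(c_t\ne\gamma c_{t-1})\Big\}, \tag{2}
$$
which takes $O(T^2)$ operations (Jewell and Witten, 2018; Jewell and others, 2020).

Chen, Jewell and Witten (2023) developed a test for a spike estimated by (2), based on the $h$ observations on each side of it. They move the data along a line, and find the set $\mathcal S$ of positions on that line at which the spike is still estimated. Their $p$-value and confidence interval come from a normal distribution truncated to $\mathcal S\cap(0,\infty)$. Their Proposition 5 gives a cost of $O(h^2)$ for finding $\mathcal S$, after $O(T^2)$ preprocessing. Its proof explicitly assumes that the piecewise quadratic functions in the algorithm have a bounded number of pieces.

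In this paper, we ask: *as a spike is steadily exaggerated, how many times can it disappear from the solution to (2) and then return?* In other words, how many intervals can $\mathcal S\cap(0,\infty)$ have?

The answer depends on the decay rate. For every $\gamma>1/\sqrt2$, there can be $h^{\Omega(\log h)}$ intervals, and this is the correct order of the exponent. This range contains the values $0.98$, $0.986$ and $0.995$ used in the experiments of Chen and others (2023). For $\gamma\le1/5$, the number is polynomial. We also show that noise destroys the bad cases: under (1), $\mathcal S\cap(0,\infty)$ can be found in expected polynomial time, with no assumption on the number of pieces.

Truncation sets for $\ell_0$ estimates of a change in mean were computed by Jewell, Fearnhead and Witten (2022) and Duy and others (2020). The segment means are unconstrained there, so the mechanism studied here is absent. Carrington and Fearnhead (2025) gain power by computing $\mathcal S$ for several resampled data sets, and their method covers model (1). Work on pruning (Rigaill, 2015; Romano and others, 2026) concerns a fixed data set, and does not bound the number of solutions along a line of data sets.

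Our lower bound builds on the theorem of Carstensen (1983) for parametric shortest paths, and our general upper bound uses the halving argument of Gusfield (1980). The main new step is to realize an arbitrary graph within (2), using only a scalar trace and the direction prescribed by the test. The contrast between worst-case and noisy inputs follows Spielman and Teng (2004). A similar contrast is known for the lasso path, where the design matrix can be chosen adversarially (Mairal and Yu, 2012; Li and Singer, 2018).

Section 2 defines $\mathcal S$ and explains the role of nonnegativity. Section 3 gives the lower bound, Section 4 the upper bounds, and Section 5 the result for noisy data. Section 6 discusses open questions. All proofs are in the Appendix.

We write $(a,b]=\{a+1,\ldots,b\}$ for a set of timepoints, $x_+=\max(x,0)$, $x_-=(-x)_+$, and $\mathbf 1_t$ for the $t$th standard basis vector. The intervals of a subset of $\mathbb R$ are its connected components. An operation is an arithmetic operation, comparison or square root on real numbers.

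## 2. The truncation set

### 2.1 Defining $\mathcal S$

A timepoint $t$ is an estimated spike, or changepoint, if the solution to (2) has $\hat c_{t+1}\ne\gamma\hat c_t$. Fix $\tau$ with $h\le\tau\le T-h$. The contrast vector of Chen and others (2023) is $\nu=d/\|d\|_2^2$, where
$$
d_t=\gamma^{t-\tau-1}\{1(t>\tau)-\rho\}\ \text{ for } t\in(\tau-h,\tau+h],\qquad \rho=\frac{\gamma^{2h}}{1+\gamma^{2h}}, \tag{3}
$$
and $d_t=0$ otherwise. The perturbed data are $y'(\phi)=y+(\phi-\nu^\top y)d$. Increasing $\phi$ lowers the trace just before $\tau$ and raises it just after.

Let $C(\phi)$ and $C'(\phi)$ be the optimal costs of segmenting $y'(\phi)$ with and without a changepoint at $\tau$. Then
$$
\mathcal S=\{\phi:C(\phi)\le C'(\phi)\}.
$$
The test is carried out when $\tau$ is an estimated spike and $\nu^\top y>0$. Its $p$-value is $\mathbb P\{\phi\ge\nu^\top y\mid\phi\in\mathcal S\cap(0,\infty)\}$, where $\phi\sim\mathcal N(0,\sigma^2\|\nu\|_2^2)$.

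### 2.2 The role of nonnegativity

For a segment $I$, let $s_I=\sum_{t\in I}\gamma^ty_t$ and $w_I=\sum_{t\in I}\gamma^{2t}$. The best nonnegative exponential fit on $I$ is $\gamma^t(s_I)_+/w_I$, and its squared error is
$$
\Big(\sum_{t\in I}y_t^2-\frac{s_I^2}{w_I}\Big)+\frac{(s_I)_-^2}{w_I}. \tag{4}
$$
We call the segment *clipped* if $s_I<0$.

On each half of the window, $d_t$ is proportional to $\gamma^t$. For a segment within one half, the first term of (4) therefore does not depend on $\phi$. Without the nonnegativity constraint, only the segments straddling $\tau-h$, $\tau$ and $\tau+h$ would respond to $\phi$. With it, every clipped segment in the window responds as well.

## 3. A lower bound on the number of intervals

### 3.1 Parametric shortest paths

A *parametric graph* is a simple directed acyclic graph with a source and a sink, in which each edge $e$ has cost $a_e+b_e\theta$ for a real parameter $\theta$.

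**Proposition 1** (Carstensen, 1983; see also Mulmuley and Shah, 2001, and Theorem 1 of Gajjar and Radhakrishnan, 2019). *There is a constant $\kappa_0>0$ such that, for all large $n$, some parametric graph on $n$ vertices has a shortest source–sink path cost with at least $n^{\kappa_0\log n}$ linear pieces as a function of $\theta$.*

### 3.2 Encoding a graph in a fluorescence trace

**Proposition 2.** *Fix $\gamma\in(1/\sqrt2,1)$ and $\lambda>0$. Let $n$ be sufficiently large in terms of $\gamma$, and let $h\ge n^4$, $T=2h$ and $\tau=h$. Consider any parametric graph on $n$ vertices, any edge $e^*$, and any $\theta_1<\cdots<\theta_k$ at each of which the shortest path is unique.*

*Then there are $y\in\mathbb R^T$ and $0<\phi_1<\cdots<\phi_k$ such that (2) has a unique solution on each $y'(\phi_i)$. This solution has a spike at $\tau$ if and only if the shortest path at $\theta_i$ uses $e^*$.*

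In words, the presence of one estimated spike can track the presence of one edge in an arbitrary parametric shortest path. The construction has three ingredients.

- Each node of a graph becomes a peak, one timestep wide, of height about $2\sqrt\lambda$. Fitting it exactly saves $2\lambda$ and requires two changepoints, so (2) is nearly indifferent to doing so. Fitting it with one changepoint saves about $2\lambda(1-\gamma^2)$, which is less than $\lambda$ when $\gamma>1/\sqrt2$.
- A small observation just after each peak determines which peaks are best to fit next. These observations encode the edges.
- Certain gaps between peaks are slightly clipped. Through (4), they supply the slopes $b_e$.

Combining Propositions 1 and 2 gives our main result.

**Proposition 3.** *There is an absolute constant $\kappa>0$ with the following property. For every $\gamma\in(1/\sqrt2,1)$, every $\lambda>0$, and all sufficiently large $h$, there is a trace $y\in\mathbb R^{2h}$ for which $\tau=h$ is an estimated spike, $\nu^\top y>0$, and $\mathcal S\cap(0,\infty)$ has at least $h^{\kappa\log h}$ intervals.*

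This bounds the size of the output. It therefore rules out a worst-case polynomial running time for every algorithm that lists $\mathcal S$, without any complexity-theoretic assumption.

## 4. Upper bounds on the number of intervals

The next result shows that the exponent in Proposition 3 has the right order, and that slow decay and nonnegativity are both needed.

**Proposition 4.** *For every $y\in\mathbb R^T$, the number of intervals of $\mathcal S$, and the number of operations needed to list them, are at most*

*(i) $T^{O(1)}h^{O(\log h)}$, for every $\gamma\in(0,1)$;*

*(ii) $T^{O(1)}$, if $\gamma\le1/5$;*

*(iii) $T^{O(1)}$, for every $\gamma\in(0,1)$, if the constraint $c_1,\ldots,c_T\ge0$ is removed from (2).*

Thus, for $T=2h$, the largest possible number of intervals is $h^{\Theta(\log h)}$ when $\gamma>1/\sqrt2$, and $h^{O(1)}$ when $\gamma\le1/5$. Roughly speaking, under fast decay one clipped segment outweighs all later ones, so the decisions in the dynamic program move in one direction as $\phi$ increases.

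## 5. The number of intervals for noisy data

The traces in Proposition 3 are finely tuned. Noise removes this tuning, whatever the underlying calcium.

**Proposition 5.** *Let $Y\sim\mathcal N(c,\sigma^2I)$ for any $c\in\mathbb R^T$, fix $\tau$, and put*
$$
U=\frac{(\sqrt\lambda+\sigma+\|c\|_\infty)^2}{\sigma\sqrt\lambda\,(1-\gamma)^2}.
$$
*The expected number of intervals of $\mathcal S\cap(0,\infty)$ is at most $KU$, for an absolute constant $K$. They can be listed in an expected number of operations at most $T^{O(1)}U$.*

The first bound involves neither $h$ nor $T$. The expectation is not conditional on $\tau$ being selected. Summing over $\tau$ shows that the expected cost of finding the truncation sets of all estimated spikes in $[h,T-h]$ is also $T^{O(1)}U$.

## 6. Discussion

### 6.1 Intermediate decay rates

We do not know the worst-case behavior for $1/5<\gamma\le1/\sqrt2$. We do not claim that either endpoint is sharp.

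### 6.2 Computing the $p$-value without listing $\mathcal S$

Proposition 3 does not affect the validity of the selective test. Nor does it show that the $p$-value is hard to approximate, since the intervals we construct are very short. Whether the $p$-value can be approximated in worst-case polynomial time remains open.

## Appendix

### A.1 Preliminaries

Rescale the data so that $2\lambda=1$, and double the objective. It becomes $\|y-c\|_2^2$ plus the number of changepoints.

For a set of changepoints $P$, let $\hat c_P$ be the segmentwise fit of Section 2.2, and define
$$
\operatorname{score}(P;y)=\sum_I\frac{(s_I)_+^2}{w_I}-|P|,
$$
where the sum is over the segments of $P$. Solving (2) amounts to maximizing the score. For fixed $P$, the score is convex and continuously differentiable in $y$, with gradient $2\hat c_P$. Also, $\|\hat c_P\|_2\le\|y\|_2$.

**Lemma 1.** *Let $\hat c$ solve (2).*

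*(a) For every $t$, $|\hat c_t-(y_t)_+|\le\sqrt2$.*

*(b) If $\hat z=\hat c_{t+1}-\gamma\hat c_t\ne0$, then $|\hat z|^{-1}\le(1-\gamma^2)^{-1/2}+2\sum_{k\ge0}\gamma^k|y_{t+1+k}|$.*

*Proof.* Replacing $\hat c_t$ by $(y_t)_+$ adds at most two changepoints and lowers the squared error by at least $\{\hat c_t-(y_t)_+\}^2$. This gives (a).

For (b), extend the exponential ending at $t$ over the next segment. This removes a changepoint, so it must raise the squared error by at least one. On that segment, either the residual is orthogonal to $(\gamma^k)$ or the fit is zero. Hence
$$
1\le\frac{\hat z^2}{1-\gamma^2}+2|\hat z|\sum_{k\ge0}\gamma^k|y_{t+1+k}|.
$$
If the first term is at least one, (b) is immediate. Otherwise, bound that term by its square root. ∎

### A.2 Proof of Proposition 2

Asymptotic notation in this proof refers to $n\to\infty$, uniformly over the graph and over $h\ge n^4$. Implied constants depend only on $\gamma$.

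**Step 1: A layered graph.** Delete all vertices that are on no source–sink path, and number the rest in topological order. Add a large multiple of $w-v$ to the slope of each edge $(v,w)$. This changes all path costs equally, so we may assume that every $b_e>0$.

Attach to each vertex a binary flag, which starts at zero and is set to one on traversing $e^*$. This gives a graph with a vertex set $V$ of size at most $2n$, and at most $n^2$ edges. Its only vertices without outgoing edges are the two copies of the sink. List its edges in topological order of their tails.

We now build a layered graph $H$. Layer $0$ is a start node. Layer $1$ is a copy of $V$, and the start node points to the source with flag zero. For each listed edge $e=(v,w)$, append three layers:

1. a copy of $V$ with $v$ last, followed by an extra node $e^-$;
2. an extra node $e^+$, followed by a copy of $V$;
3. a copy of $V$.

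Join each vertex to its copy in the next layer, and add the route $v\to e^-\to e^+\to w$ through the three new layers. If $e$ is the last listed edge out of $v$, delete the edge into the copy of $v$ in the first new layer. We call $e^-\to e^+$ a *weighted edge* and give it cost $a_e+b_e\theta$. All other edges have cost zero.

Finally, append a layer $\{f_0,f_1\}$, a layer with a single node, and an end node. The sink with flag one points to $f_1$, and all other vertices of the last copy of $V$ point to $f_0$. Number all nodes $0,1,\ldots,N+1$ in order, and add the edges $f_1\to N\to N+1$ and $f_0\to N+1$.

Paths from $0$ to $N+1$ in $H$ correspond bijectively to the original source–sink paths, with the same costs. A path visits $N$ exactly when the original path uses $e^*$. Moreover:

- each layer has at most $m=2n+1$ nodes, there are $O(n^2)$ layers, and $N=O(n^3)$;
- each node $i\le N$ has one successor, or two successors with consecutive numbers;
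- each weighted edge has the form $(i,i+1)$, and is the only edge out of $i$ and the only edge into $i+1$.

**Step 2: The form of the trace.** Give the $r$th node of layer $l\ge1$ the position $\pi_i=10ml+r$, and put $\pi_0=0$. Nodes in consecutive layers have positions that differ by between $9m$ and $11m$. Define
$$
\ell=h/\pi_N,\qquad q=\gamma^\ell,\qquad t_i=\lfloor\ell\pi_i\rfloor\ \ (0\le i\le N),\qquad t_{N+1}=T+1.
$$
Then $t_N=h$. Since $\pi_N=O(n^3)$, the number $q$ is exponentially small in $n$. For $i<j$, put $r_{ij}=\gamma^{t_j-t_i-1}$. We have $r_{ij}\asymp q^{\pi_j-\pi_i}$ for $j\le N$, and $r_{i,N+1}\le q^{\pi_N}$.

In Step 4 we will choose numbers
$$
A_i=\sqrt2+O(Nq)\quad(1\le i\le N),\qquad 0<x_i\le q\quad(0\le i\le N). \tag{5}
$$
Given these, put $E_i=A_i+\gamma x_i\in[1,2]$ and $E_{N+1}=0$. Define a trace $\bar y$ by
$$
\bar y_{t_i}=A_i\quad(1\le i\le N),\qquad \bar y_{t_i+1}=x_i-r_{i,i+1}E_{i+1}\quad(0\le i\le N),
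$$
with all other entries zero. Backward induction gives $\sum_{t>t_i}\gamma^{t-t_i-1}\bar y_t=x_i$. Therefore the gap $I=(t_i,t_j-1]$ satisfies
$$
s_I=\gamma^{t_i+1}(x_i-r_{ij}E_j),\qquad
\Gamma_{ij}:=\frac{(s_I)_+^2}{w_I}=\frac{1-\gamma^2}{1-r_{ij}^2}\,(x_i-r_{ij}E_j)_+^2. \tag{6}
$$

**Step 3: An optimal segmentation isolates a subset of the peaks.** Call $P$ *regular* if it is a union, possibly empty, of pairs $\{t_i-1,t_i\}$ with $1\le i\le N$. We claim that under (5), every optimal segmentation of $\bar y$ is regular.

First consider $y^\circ=\sqrt2\sum_{i=1}^N\mathbf 1_{t_i}$. Call a timepoint *near* $t_i$ if it is within $R=\lfloor(\ell-1)/3\rfloor$ of it. These neighborhoods are disjoint, and contain neither $0$ nor $T$. A segment without a peak contributes zero to the score. A segment $I=(a,b]$ whose first peak is $t_i$ contributes
$$
\frac{2+O(q)}{\sum_{t\in I}\gamma^{2(t-t_i)}}.
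$$
Up to an error $O(q^{2/3})$, this contribution is at most

- $0$, if $a$ is not near $t_i$;
- $2(1-\gamma^2)$, if $a$ is near $t_i$ but $b$ is not;
- $2/(1+\gamma^2)$, if both are near $t_i$ and $I\ne\{t_i\}$;
- $2$, if $I=\{t_i\}$.

Credit the contribution to peak $i$, and charge each peak one unit for every changepoint near it. Up to the same error, the balance of each peak is at most zero. It is at most $-(2\gamma^2-1)$ unless the set of changepoints near the peak is empty or equals $\{t_i-1,t_i\}$. A changepoint near no peak costs one unit.

Hence every irregular $P$ has
$$
\operatorname{score}(P;y^\circ)\le-(2\gamma^2-1)+O(Nq^{2/3}).
$$
Since $\|\bar y-y^\circ\|_2=O(N^{3/2}q)$, replacing $y^\circ$ by $\bar y$ changes every score by $O(N^2q)=o(1)$. So irregular segmentations of $\bar y$ have negative score, while the empty segmentation has nonnegative score. This proves the claim.

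**Step 4: The optimal segmentations are the paths of $H$.** A regular segmentation corresponds to a sequence $0=i_0<i_1<\cdots<i_{l+1}=N+1$. Its score is
$$
\sum_{r=0}^{l}\Gamma_{i_ri_{r+1}}+\sum_{r=1}^l(A_{i_r}^2-2). \tag{7}
$$
Put $\Delta=q^{15m}$ and $\psi_j=(N+1-j)\Delta$. For $i=N,N-1,\ldots,0$, we choose $x_i\in(0,q]$ so that
$$
\operatorname*{argmax}_{j>i}\,\{\Gamma_{ij}+\psi_j\}=\{\text{successors of $i$ in }H\}. \tag{8}
$$
If $i\ge1$, we then define $A_i>0$ by
$$
A_i^2-2+\max_{j>i}\{\Gamma_{ij}+\psi_j\}=\psi_i. \tag{9}
$$
The maximum is $O(q^2+N\Delta)$, so (5) holds. Equation (9) is the dynamic programming recursion for (7). Once (8) is established, the maximizers of (7) are therefore exactly the paths of $H$.

To achieve (8), write $x=x_i$ and $\Lambda_l=(1-\gamma^2)x^2-\Gamma_{il}$. The maximizers in (8) are the minimizers over $l>i$ of
$$
J_l=l+\Lambda_l/\Delta.
$$
If $x\le r_{il}E_l$, then $\Lambda_l=(1-\gamma^2)x^2$. Otherwise,
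$$
\Lambda_l=\frac{1-\gamma^2}{1-r_{il}^2}\big\{r_{il}E_l(2x-r_{il}E_l)-r_{il}^2x^2\big\}.
$$
It follows that
$$
\Lambda_l\asymp x\min(x,q^{\pi_l-\pi_i})\quad(i<l\le N),\qquad \Lambda_{N+1}=O(q^{2\pi_N})=o(\Delta). \tag{10}
$$
There are three cases.

*Case 1: $i<N$, and $i$ is not the tail of a weighted edge.* For a node $j$ in the next layer and $|\xi|\le1/2$, consider
$$
x=q^{15m-(\pi_j-\pi_i)+\xi}\in\big[q^{6m+1/2},\,q^{4m-1/2}\big].
$$
Then $x^2/\Delta\ge q^{-2}$ and $xq^{\pi_l-\pi_i}/\Delta=q^{\pi_l-\pi_j+\xi}$. By (10),

- $J_l>N+2$ if $\pi_l-\pi_j+\xi\le-1/2$;
- $J_l=l+o(1)$ if $\pi_l-\pi_j+\xi\ge1/2$, or if $l=N+1$.

The positions are distinct integers, so all minimizers lie in $\{j,j+1\}$. The unique minimizer is $j$ when $\xi=1/2$, and $j+1$ when $\xi=-1/2$. By continuity, some intermediate $\xi$ makes the two tie.

This realizes the successor sets $\{j\}$ and $\{j,j+1\}$. For $i=f_0$, take $j=N$ and $\xi=-1/2$. None of the resulting edges is clipped, because $r_{il}E_l=O(q^{9m})=o(x)$ for each successor $l$.

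*Case 2: $(i,i+1)$ is the weighted edge for $e$.* Take
$$
x_i=r_{i,i+1}E_{i+1}-\varepsilon b_e\gamma^{-t_i-1}.
$$
Here $\varepsilon>0$ is common to all weighted edges, and is fixed in advance so that each subtracted term is at most $r_{i,i+1}/2$. Then $0<x_i=O(q^{9m})$. By (10), every $\Lambda_l$ is $o(\Delta)$, so the unique minimizer is $i+1$. By (6), this gap is clipped, with $s_I=-\varepsilon b_e$.

*Case 3: $i=N$.* Here (8) is automatic. The value $x_{f_0}$ in Case 1 is explicit, so we may set
$$
x_N=x_{f_0}\,\gamma^{h-t_{f_0}}\,\frac{1-\gamma^{2h}}{1-r_{f_0,N+1}^2}\asymp q^{15m-1/2}.
$$
This gives the segments $(t_{f_0},T]$ and $(h,T]$ the same value of $s_I/w_I$. All paths of $H$ consequently have the same fit on $(h,T]$.

**Step 5: Breaking the ties.** For a path $P$ of $H$, let $\hat c_P$ be its fit to $\bar y$, and let $a(P)+b(P)\theta$ be its cost. Its clipped segments are precisely its weighted edges, so
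$$
\sum_t\gamma^t\hat c_{P,t}=\sum_I(s_I)_+=s_{(0,T]}+\varepsilon b(P).
$$
Put $\tilde d=\gamma^{h+1}d/(\rho\varepsilon)$. By (3) and Case 3,
$$
\tilde d^\top\hat c_P=\text{const}-b(P),
$$
where the constant does not depend on $P$.

Let $j(e)$ be the head of the weighted edge for $e$, and define
$$
v=-\sum_e\frac{a_e}{A_{j(e)}}\big(\mathbf 1_{t_{j(e)}}-\gamma\mathbf 1_{t_{j(e)}-1}\big).
$$
If $P$ omits $j(e)$, its fit decays exponentially across these two timepoints. If $P$ visits $j(e)$, it arrives by the weighted edge, so its fitted values at $t_{j(e)}-1$ and $t_{j(e)}$ are $0$ and $A_{j(e)}$. Hence $v^\top\hat c_P=-a(P)$.

For fixed $\theta$, the gradient formula in A.1 gives, as $\eta\downarrow0$,
$$
\operatorname{score}\{P;\bar y+\eta(v+\theta\tilde d)\}=\text{a term common to all paths}-2\eta\{a(P)+b(P)\theta\}+o(\eta).
$$
Every other segmentation is strictly suboptimal at $\bar y$, and remains so nearby. Thus one sufficiently small $\eta$ makes the shortest path the unique optimal segmentation at each of $\theta_1,\ldots,\theta_k$. That segmentation has a changepoint at $t_N=h$ exactly when the original path uses $e^*$.

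Take $y=\bar y+\eta v$ and $\phi_i=\nu^\top(y+\eta\theta_i\tilde d)$. These numbers increase with $i$, and $y'(\phi_i)=y+\eta\theta_i\tilde d$. Finally,
$$
d^\top\bar y=x_N-\rho\gamma^{-h}x_0\ge x_N-q^{\pi_N}>0,
$$
because $\pi_N\ge20m$. So every $\phi_i$ is positive for small $\eta$. ∎

### A.3 Proof of Proposition 3

Take the graph in Proposition 1 with $n=\lfloor h^{1/4}\rfloor$. Choose $\theta_1<\cdots<\theta_k$ in the interiors of its $k\ge n^{\kappa_0\log n}$ linear pieces. Every shortest path at $\theta_i$ has the slope of the $i$th piece. A small generic change in the $a_e$ selects exactly one of these paths at each $\theta_i$, and the selected paths are distinct.

Each consecutive pair of paths differs in some edge. Hence some edge $e^*$ enters or leaves the path at least $(k-1)/n^2$ times. By Proposition 2, membership in $\mathcal S$ changes at least as often along $\phi_1<\cdots<\phi_k$. Thus $\mathcal S\cap(0,\infty)$ has at least $(k-1)/(2n^2)\ge h^{\kappa\log h}$ intervals.

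Take as the observed trace any $y'(\phi_i)$ with $\phi_i\in\mathcal S$. This leaves $\mathcal S$ unchanged, makes $\tau$ an estimated spike, and gives $\nu^\top y=\phi_i>0$. ∎

### A.4 Proof of Proposition 4

We use the standard fact that the minimum of $k$ quadratics has at most $2k-1$ pieces. It follows that the minimum of $k$ functions with at most $p$ quadratic pieces each has at most $2k^2p$ pieces, and can be computed in $k^{O(1)}p$ operations.

Let $Q(\theta)$ be the optimal objective for data $y_t(\theta)=y_t-\theta\gamma^t$ on at most $n$ consecutive timepoints. Let $B(n)$ be the largest possible number of quadratic pieces of $Q$.

**Reduction to $B(h)$.** For each of $\tau-h$, $\tau$ and $\tau+h$, record the nearest segment boundary at or before it, and the nearest at or after it. There are at most $(T+1)^6$ possible records, and each determines whether $\tau$ is a changepoint.

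A record divides the trace into at most seven stretches. Each stretch is a single segment, lies outside the window, or lies within one half of the window. Its optimal cost has at most $2$, $1$ or $B(h)$ pieces in $\phi$, respectively. Therefore $C$ and $C'$ have at most $T^{O(1)}B(h)$ pieces, and $\mathcal S$ has at most $T^{O(1)}B(h)$ intervals.

The costs of all stretches can be computed by recursion over their last changepoint. Each intermediate function is itself the cost of such a stretch, so this takes $T^{O(1)}B(h)$ operations.

**Parts (i) and (iii).** Record the nearest boundaries on either side of the midpoint of $n$ timepoints. The same reasoning gives $B(n)\le n^{O(1)}B(\lceil n/2\rceil)$, with $B(1)\le2$. Hence $B(n)\le n^{O(\log n)}$, which proves (i). Without the constraint, the second term of (4) is absent, so $Q$ is constant and $B(n)=1$. This proves (iii).

**Part (ii).** Let $\gamma\le1/5$ and $M=2.2$. We show that $B(n)=O(n^7)$. Cut the $\theta$-axis at the $O(n^2)$ points where some $s_I$ vanishes or some $y_t(\theta)$ equals $M$. Fix one of the resulting open cells, and suppress $\theta$ from the notation.

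If $y_t\le M<y_{t+1}$, Lemma 1(a) gives
$$
\hat c_{t+1}-\gamma\hat c_t>M-\sqrt2-\gamma(M+\sqrt2)>0.
$$
Such a $t$ is a changepoint of every solution, so the problem splits into separate blocks at these timepoints. Each block consists of a run with $y_t>M$, on which every solution is positive, followed by a run with $y_t\le M$. Either run may be empty.

Consider one block, and label its last timepoint $n$. For $t$ in the second run, let $Q_t$ be the optimal objective on $\{t,\ldots,n\}$ subject to $c_t=0$. Put $Q_{n+1}=0$. Splitting at the next zero of the fit gives
$$
Q_t=y_t^2+\min_{t<u\le n+1}\{K_{tu}+Q_u\}. \tag{11}
$$
Here $K_{tu}$ is the least cost, including penalties, of covering the timepoints strictly between $t$ and $u$ by segments with $s_I>0$. We set $K_{t,t+1}=0$, and $K_{tu}=\infty$ if there is no such covering. By (4), $K_{tu}$ is constant on the cell.

Unrolling (11) expresses $Q_t$ as a minimum of finitely many quadratics. The quadratic for a fit with zero set $Z$ has derivative $-2D(Z)$, where $D(Z)=\sum_{k\in Z}\gamma^ky_k$.

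Fix $t$. Cut the cell further at the $O(n^2)$ roots of the strictly convex quadratic equations
$$
K_{tu}+\sum_{k=u}^{u'-1}y_k^2=K_{tu'},\qquad t<u<u', \tag{12}
$$
whose constants are finite. Away from these roots, suppose that two fits both attain $Q_t$, with zero sets $Z,Z'$ and next zeros $u<u'$. All sums below are over $\{t,\ldots,n\}$. Note that $M\gamma/(1-\gamma)\le0.55$.

*Case 1: $u=t+1$.* The second fit has a positive segment $I$ starting at $t+1$. Setting it to zero saves a changepoint, so $s_I\ge\sqrt{w_I}\ge\gamma^{t+1}$. Its other positive segments also have positive sums. Hence
$$
D(Z)-D(Z')=\sum_{k\notin Z'}\gamma^ky_k-\sum_{k\notin Z}\gamma^ky_k\ge(1-0.55)\gamma^{t+1}>0.
$$

*Case 2: $u>t+1$.* Let $I=\{u,\ldots,e\}$ be the maximal run of zeros of the first fit starting at $u$. If $u'\le e$, optimality of both fits implies (12), which we have excluded. So $u'>e$.

A least-squares exponential fitted to observations at most $M$ is at most $(1+\gamma)M$. For the first fit, therefore, $0<\alpha:=\gamma\hat c_{u-1}\le0.528$. Continuing its preceding exponential over $I$ saves a changepoint, so
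$$
\frac{\alpha^2}{1-\gamma^2}-2\alpha\gamma^{-u}s_I\ge1.
$$
This gives $s_I\le-0.67\gamma^u$. Consequently,
$$
D(Z)-D(Z')=s_I+\sum_{k>e,\,k\notin Z'}\gamma^ky_k-\sum_{k>e,\,k\notin Z}\gamma^ky_k\le(-0.67+0.55)\gamma^u<0.
$$
Here the last sum is nonnegative because it runs over whole positive segments.

Order the choices in (11) as $t+2\prec t+3\prec\cdots\prec n+1\prec t+1$. The two cases show that, at a tie, the later choice has strictly smaller derivative. The derivative of a minimum of quadratics cannot jump upward. So between cuts, the minimizing choice moves only forward in this order, and changes at most $n$ times.

There are thus $O(n^3)$ cuts and changes for each $t$, and $O(n^4)$ over all $t$. Between them, every $Q_t$ is a single quadratic. Splitting at the first zero, the cost of the block is a minimum of at most $n+1$ functions of the form constant plus $Q_u$. It therefore has $O(n^5)$ pieces. Summing over blocks and cells gives $B(n)=O(n^7)$. ∎

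### A.5 Proof of Proposition 5

The quantity $U$ is unchanged by the rescaling in A.1. Implied constants in this proof are absolute. Summing the geometric series in (3) gives
$$
\|d\|_\infty\le1,\qquad\|d\|_1\le(1-\gamma)^{-1},\qquad\|\nu\|_1=1+\gamma.
$$
Write the perturbed data as $Y+\theta d$, so that $\phi=\nu^\top Y+\theta$. Put
$$
\Theta(y)=6+2|y_\tau|+2|y_{\tau+1}|+|\nu^\top y|.
$$
If $\theta<-\Theta(Y)$, then $\phi<0$. If $\theta>\Theta(Y)$, then Lemma 1(a), together with $d_{\tau+1}\ge1/2$ and $d_\tau<0$, forces a changepoint at $\tau$. Only the range $|\theta|\le\Theta(Y)$ needs to be examined.

**Lemma 2.** *Fix a set $J$ of consecutive timepoints containing $t$ and $t+1$. Call $y$ a tie if its restriction to $J$ has optimal segmentations both with and without a changepoint at $t$. The expected number of $\theta$ with $|\theta|\le\Theta(Y)$ for which $Y+\theta d$ is a tie is $O(U)$.*

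*Proof.* Let $u=\mathbf 1_{t+1}-\gamma\mathbf 1_t$. Decompose $Y=Y^\circ+\beta u$, where $\beta\sim\mathcal N\{0,\sigma^2/(1+\gamma^2)\}$ is independent of $Y^\circ$. Condition on $Y^\circ$, and consider the plane $Y^\circ+\theta d+bu$.

Fix $\theta$. A segmentation without a changepoint at $t$ has a score that is constant in $b$, since $\sum_k\gamma^ku_k=0$. The best score with that changepoint is convex in $b$, and at a tie it has the nonzero subgradient $2\hat z$. There are therefore at most two ties for each $\theta$.

The set of ties in the plane is semialgebraic. It is thus a finite union of points and disjoint continuously differentiable graphs $b=f(\theta)$. After subdividing, we may assume that a fixed pair of segmentations, one with $t$ and one without, is optimal along each graph. Let $\hat c$ and $\hat c'$ be their fits, extended by zero outside $J$. Differentiating the equality of their scores gives
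$$
d^\top(\hat c-\hat c')+f'(\theta)\hat z=0. \tag{13}
$$

Define $L(y)=\Theta(y)+(1-\gamma)\sum_{k\ge0}\gamma^k|y_{t+1+k}|$. Then $L-6$ is a seminorm, bounded by a weighted sum of the $|y_k|$ with total weight at most $7$. For $j\in\mathbb Z$, put $L_j=L(Y^\circ)+7(|j|+1)\sigma$. If $\beta\in[j\sigma,(j+1)\sigma]$, all the ties to be counted lie in the rectangle
$$
\mathcal R_j=\{(\theta,b):|\theta|\le L_j,\ j\sigma\le b\le(j+1)\sigma\}.
$$
On this rectangle, $L\le8L_j$. Lemma 1 gives $|d^\top(\hat c-\hat c')|\le2\sqrt2/(1-\gamma)$ and $|\hat z|^{-1}=O\{L_j/(1-\gamma)\}$. By (13), $|f'|=O\{L_j/(1-\gamma)^2\}$.

The integral over $b$ of the number of ties in $\mathcal R_j$ equals the sum, over the graphs, of $\int|f'|\,d\theta$ within $\mathcal R_j$. At most two graphs lie over each $\theta$, so this sum is $O\{L_j^2/(1-\gamma)^2\}$. On $[j\sigma,(j+1)\sigma]$, the density of $\beta$ is at most $\sigma^{-1}\exp\{-(|j|-1)_+^2/2\}$.

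Summing over $j$ and averaging over $Y^\circ$ bounds the expected count by a constant times
$$
\frac{\mathbb E\,L(Y^\circ)^2+\sigma^2}{\sigma(1-\gamma)^2}.
$$
Each coordinate of $Y^\circ$ has root mean square at most $\|c\|_\infty+\sigma$. By Minkowski's inequality, the last display is $O(U)$. ∎

Every interval of $\mathcal S\cap(0,\infty)$, except possibly the first, has a tie at its left endpoint. Lemma 2 with $J=(0,T]$ and $t=\tau$ proves the first assertion of Proposition 5.

For the second, work on $|\theta|\le\Theta(Y)$. Compute the optimal cost of every prefix, as a piecewise quadratic function of $\theta$, by recursion over its last changepoint. Treat the suffixes in the same way, recursing over the first changepoint. Such a function can change its quadratic form only at a tie for some $t$, or where one of the $O(T^2)$ sums $s_I$ changes sign. By Lemma 2, the expected total number of pieces is $T^{O(1)}U$.

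Now $C$ is the sum of one prefix cost, one suffix cost and a penalty. The function $C'$ is a minimum, over the $O(T^2)$ segments straddling $\tau$, of that segment's cost plus the adjoining prefix and suffix costs and penalties. By the fact stated at the start of A.4, these computations and the comparison of $C$ with $C'$ take $T^{O(1)}$ operations per piece. The expected number of operations is therefore $T^{O(1)}U$. ∎
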